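\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\E{\mathcal E}
\def\tr{\operatorname{tr}}
\def\true{\mathrm{True}}
\def\false{\mathrm{False}}

\begin{document}

\title{How often does induction prove a P-finite sequence positive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kauers and Pillwein studied two induction procedures for proving positivity of
P-finite sequences. They estimated that, for generic initial values, the two
together handle 96.35\% of the balanced recurrences of order three whose only
dominant eigenvalue is a simple eigenvalue~$1$. Here recurrences are counted by
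the volume of the set of their characteristic polynomials. In the same setting,
we give exact formulas for the share of either procedure in every order~$r$.
The share of the first is asymptotic to $c\,r^{-3/16}$, with a closed form for
$c\approx0.71356$. The share of the second decays faster than exponentially.
A procedure that merges the two ideas has share~$1$ in every order.
\end{abstract}

\section{Introduction}

The method of Gerhold and Kauers~\cite{GK} proves that a recursively defined
sequence is nonnegative by making the induction hypothesis longer and longer,
until quantifier elimination confirms the induction step. Kauers and
Pillwein~\cite{KP} added a second procedure, which keeps the hypothesis short and
tries to prove $f(n+1)\geq\mu f(n)$ for a suitable~$\mu$. Either procedure may
run forever. For recurrences of order three with dominant eigenvalue~$1$, the
possible characteristic polynomials fill a triangle, and \cite{KP} ends with the
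observation that, subject to a conjecture, the two termination regions make up
about 96.35\% of its area. It is natural to wonder what becomes of this number
when the order grows.

Later work has taken other directions. Pillwein~\cite{Pi} found further
termination conditions, also in higher orders, and Nuspl and Pillwein~\cite{NP}
compared procedures of this kind for constant coefficients. Ibrahim and
Salvy~\cite{IS1,IS2} used invariant cones to decide positivity in any order,
provided that there is a unique simple dominant eigenvalue and the initial values
are generic. Some cases with several or multiple dominant eigenvalues are treated
in~\cite{Ib,Ha}. As far as we know, the size of the termination regions has not
been studied as a function of the order.

For the first procedure, the question amounts to asking how likely it is that a
random monic real polynomial of degree~$d$ with all roots in the unit disc has no
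positive root. The distribution of the number of \emph{real} roots of such a
polynomial is well understood~\cite{AP,KT}. In particular, for even~$d$ the
probability of having none is given by a Cauchy determinant~\cite{KT} and has
order $d^{-3/8}$~\cite{CH}. The exponents $3/8$ and $3/16$ are also known from
gap probabilities for Gaussian power series and truncated orthogonal
matrices~\cite{PS,GP,FTZ}, for the power series even with the constant
factor~\cite{FTZ}. These results suggest the exponent for our problem but do not
settle it. Forbidding only the positive roots breaks the symmetry $x\mapsto-x$
on which the reduction to a Cauchy determinant rests.

Our aim is to measure the termination regions in all orders. As in~\cite{KP},
we consider balanced recurrences with a unique simple dominant eigenvalue~$1$
and generic initial values, and we use Lebesgue measure on the coefficients of
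the characteristic polynomial. (Recurrences from applications need not be typical
for this measure.) For the first procedure, we express the share by a determinant
(Theorem~\ref{thm:det}) and find the first two terms of its asymptotic expansion,
with explicit constants (Theorem~\ref{thm:main}). This is our main result. For
the second procedure, we obtain an exact formula and the order of decay, which is
roughly $1/\sqrt{r!}$ (Theorem~\ref{thm:two}). So the figure of 96.35\% turns into
a quantity that tends to zero like~$r^{-3/16}$. In contrast, the merged procedure
that was suggested but not analyzed in~\cite{KP} terminates on the whole class,
for generic initial values (Theorem~\ref{thm:both}).

\section{Preliminaries}

Let $f\colon\N\to\R$ satisfy a recurrence
\[
  p_0(n)f(n)+p_1(n)f(n+1)+\cdots+p_r(n)f(n+r)=0
\]
of order $r\geq2$ with $p_i\in\R[x]$, and put $d=r-1$. The recurrence is
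\emph{balanced} if $\deg p_i\leq\deg p_0=\deg p_r$ for all~$i$. Its
\emph{characteristic polynomial} is then
$\chi(x)=\lim_{n\to\infty}\sum_i p_i(n)x^i/p_r(n)$, and $\chi(0)\neq0$.
Let $\E_d$ be the set of monic real polynomials of degree~$d$ with all roots in
the open unit disc. We identify a monic polynomial with its coefficient vector
in~$\R^d$.
\begin{center}
\fbox{\parbox{.85\hsize}{Throughout, recurrences are balanced, $p_0p_r$ has no
root in $[0,\infty)$, and $\chi(x)=(x-1)Q(x)$ for some $Q\in\E_d$.}}
\end{center}
A balanced recurrence whose unique dominant eigenvalue is simple and positive
takes this form after a shift of the index and a rescaling of~$f$ by an
exponential. We say that the recurrence \emph{belongs to}~$Q$, and we disregard
the null set of polynomials with $Q(0)=0$. Initial values are \emph{generic} if
$f(n+1)/f(n)\to1$. By a theorem of Friedland, this holds for all initial values
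outside a hyperplane~\cite[Prop.~4]{IS2}.

The procedures below can be executed when the input consists of real algebraic
numbers, but the question of their termination makes sense for all real input.
A procedure \emph{covers}~$Q$ if it terminates for every recurrence belonging
to~$Q$ and all generic initial values. It \emph{misses}~$Q$ if it never returns
$\true$ for such a recurrence. It cannot do both, because $f=1$ is a generic
solution of the recurrence with constant coefficients. We will see that almost
every~$Q$ is either covered or missed. The \emph{share} of a procedure is the
volume of the covered set divided by the volume $v_d$ of~$\E_d$.

Put $g_i=\binom{2i}{i}4^{-i}$ for $i\geq0$ and $g_i=0$ for $i<0$. Then
$(i+1)g_{i+1}=(i+\frac12)g_i$ for all integers~$i$, and
$g_n^{-2}=\pi(n+\frac14)(1+O(n^{-2}))$. Fam's formula for $v_d$
(\cite{Fam}, see~\cite[(1.1)]{KT}) can be written as
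\begin{equation}\label{eq:fam}
  v_0=1,\qquad \frac{v_{2n}}{v_{2n-1}}=\frac{v_{2n-1}}{v_{2n-2}}=\frac1{ng_n}.
\end{equation}
Thus $v_{2n}/v_{2n-2}=2\pi(1+O(n^{-2}))/\sqrt{2n(2n-1)}$, and so
$v_d\asymp\sqrt{(2\pi)^d/d!}$. The symbol $\asymp$ means that the quotient of the
two sides lies between positive absolute constants.

We also need Cauchy's formulas. The matrix with $(j,k)$ entry $1/(X_k-Y_j)$ has
determinant
\begin{equation}\label{eq:cdet}
  \prod_{j<k}(X_k-X_j)(Y_j-Y_k)\Big/\prod_{j,k}(X_k-Y_j),
\end{equation}
and if this is nonzero, the $(j,k)$ entry of its inverse is
\begin{equation}\label{eq:cinv}
  \frac1{X_j-Y_k}\cdot\frac{\prod_l(X_j-Y_l)}{\prod_{l\neq j}(X_j-X_l)}
  \cdot\frac{\prod_l(X_l-Y_k)}{\prod_{l\neq k}(Y_l-Y_k)}.
\end{equation}

\section{Three Proving Procedures}

Given $x\geq0$ and $y=(y_0,\dots,y_{r-1})\in\R^r$, define $y_r,y_{r+1},\dots$ by
$\sum_jp_j(x+i)y_{i+j}=0$ for $i\in\N$. For $x=\infty$, use the coefficients
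of~$\chi$ in place of the $p_j(x+i)$. Each $y_i$ is linear in~$y$ and continuous
on $[0,\infty]\times\R^r$. For $\varrho\geq r$ and $\mu\geq0$, consider the
induction hypothesis
\begin{equation}\label{eq:hyp}
  y_0\geq0\land y_1\geq\mu y_0\land\cdots\land y_{\varrho-1}\geq\mu y_{\varrho-2}.
\end{equation}
The \emph{step formula} $\Psi(\varrho,\xi,\mu)$ states that \eqref{eq:hyp} implies
$y_\varrho\geq\mu y_{\varrho-1}$, for all real $x\geq\xi$ and all~$y$. The
\emph{base formula} $B(\varrho,n,\mu)$ is \eqref{eq:hyp} with $f(n+i)$ in place
of~$y_i$. Together, $B(\varrho,n,\mu)$ and $\Psi(\varrho,n,\mu)$ give $f(k)\geq0$
for all $k\geq n$.

All three procedures run through $n=0,1,2,\dots$. They return $\false$ if
$f(n)<0$, and otherwise they return $\true$ if a certain test succeeds. So
termination is in doubt only for nonnegative~$f$. For such~$f$ with generic
initial values, and for fixed $\varrho$ and $\mu<1$, the formula
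$B(\varrho,n,\mu)$ holds for all large~$n$. For the step formula we use a
compactness argument, as in~\cite[Prop.~3]{IS2}.

\begin{lemma}\label{lem:compact}
Suppose that for $x=\infty$ and $y\neq0$, the hypothesis~\eqref{eq:hyp} implies
$y_\varrho>\mu y_{\varrho-1}$. Then $\Psi(\varrho,\xi,\mu)$ holds for all
large~$\xi$.
\end{lemma}
\begin{proof}
The pairs $(x,y)\in[0,\infty]\times\R^r$ that satisfy $\|y\|=1$, \eqref{eq:hyp}
and $y_\varrho\leq\mu y_{\varrho-1}$ form a compact set. It contains no point with
$x=\infty$, so $x$ is bounded on it.
\end{proof}

Fix $\theta<1$ larger than the moduli of all roots of~$Q$. For $x=\infty$ we have
\begin{equation}\label{eq:split}
  y_i=\ell(y)+\varepsilon_i,\qquad |\varepsilon_i|\leq M\theta^i\|y\|.
\end{equation}
Here $\ell$ is a linear form, $(\varepsilon_i)$ satisfies the recurrence with the
constant coefficients of~$Q$, the constant $M$ does not depend on $i$ or~$y$, and
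$\|y\|$ is the maximum norm.

\subsection{A Longer Hypothesis}

\begin{algorithm}[\cite{GK}]\label{algo:1}
The test is \ $n\geq r\land\Psi(n,0,0)$.
\end{algorithm}

We first identify the set to be measured. For $r=3$, the following criterion is
the conjecture of~\cite{KP}, in the form in which it is stated there in words.
For constant coefficients, it is closely related to results on recursions with
nonnegative coefficients~\cite{RR}.

\begin{lemma}\label{lem:one}
Algorithm~\ref{algo:1} covers $Q$ if $Q$ has no positive root, and misses $Q$
otherwise.
\end{lemma}
\begin{proof}
In the first case $Q>0$ on $[0,\infty)$. By the theorem of Poincar\'e and
P\'olya~\cite{Po}, there is then a $k$ such that all coefficients of
$N=(1+x)^kQ=\sum_{i=0}^m\nu_ix^i$ are positive. Take $x=\infty$, $\mu=0$ and
$\varrho>m$. Under~\eqref{eq:hyp},
\[
  N(1)\,\ell(y)=\sum_i\nu_iy_i\geq\|y\|\min_i\nu_i .
\]
By~\eqref{eq:split}, Lemma~\ref{lem:compact} applies once $\varrho$ is large
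enough. Hence $\Psi(\varrho,\xi,0)$ holds for some $\xi\in\N$. Applying it to
$x+\xi$ and $(y_\xi,\dots,y_{\xi+r-1})$ gives $\Psi(\varrho+\xi,0,0)$.

Now let $Q(u)=0$ with $0<u<1$, and let $\varrho\geq r$. For $x=\infty$, the
solution $y_i=u^i-u^{\varrho-1/2}$ is positive for $i<\varrho$ and negative for
$i=\varrho$. For large finite~$x$, the same vector $y$ produces the same signs.
So $\Psi(\varrho,0,0)$ is false.
\end{proof}

\subsection{An Exponential Factor}

\begin{algorithm}[\cite{KP}]\label{algo:2}
The test is \ $\exists\,\mu\geq0:\Psi(r,n,\mu)\land B(r,n,\mu)$.
\end{algorithm}

For a monic polynomial $Q=x^d+q_1x^{d-1}+\cdots+q_d$, put
\[
  s_0=1,\qquad s_m=\mu s_{m-1}+q_m\quad(1\leq m\leq d),\qquad s_{d+1}=0,
\]
and $b_m=b_m(\mu)=s_{m-1}-s_m$ for $1\leq m\leq d+1$. The $b_m$ add up to~$1$,
and $b_{d+1}=Q(\mu)$. The numbers $1,-b_1,\dots,-b_d$ are the intermediate values
of Horner's scheme for $\chi=(x-1)Q$ at~$\mu$, so
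\begin{equation}\label{eq:horner}
  \chi(x)=(x-\mu)\bigl(x^d-b_1x^{d-1}-\cdots-b_d\bigr)-(1-\mu)b_{d+1}.
\end{equation}
For fixed~$\mu$, the map $Q\mapsto(b_1,\dots,b_d)$ is affine and triangular with
determinant~$\pm1$. Therefore
\[
  S_\mu=\{\,Q: b_1\geq0,\ \dots,\ b_{d+1}\geq0\,\}
\]
is a simplex of volume $1/d!$. Let $S$ be the union of the $S_\mu$ with
$0\leq\mu\leq1$.

\begin{lemma}\label{lem:two}
Let $Q\in\E_d$. Algorithm~\ref{algo:2} covers $Q$ if $Q$ is an interior point of
$S_\mu$ for some $\mu\in(0,1)$. It misses $Q$ if $Q\notin S$.
\end{lemma}
\begin{proof}
Put $z_0=y_0$ and $z_i=y_i-\mu y_{i-1}$. Then $z_0,\dots,z_d$ are coordinates
on~$\R^r$, and \eqref{eq:hyp} with $\varrho=r$ says that they are nonnegative.
For $x=\infty$, equation~\eqref{eq:horner} gives
\[
  z_r=b_1z_d+\cdots+b_dz_1+(1-\mu)b_{d+1}z_0 .
\]
The first claim now follows from Lemma~\ref{lem:compact}. Conversely, suppose
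that $\Psi(r,\xi,\mu)$ holds for some $\mu\geq0$. Then $z_r$ has nonnegative
coefficients with respect to $z_0,\dots,z_d$ for all $x\geq\xi$, and hence for
$x=\infty$. Since $b_{d+1}=Q(\mu)>0$ whenever $\mu\geq1$, we get $\mu\leq1$ and
$Q\in S_\mu$.
\end{proof}

\subsection{Both at Once}

Kauers and Pillwein suggest using the two devices simultaneously. This can be
done as follows.

\begin{algorithm}\label{algo:3}
The test is \ $\exists\,\varrho\in\{r,\dots,n\}\ \exists\,\mu\geq0:
\Psi(\varrho,n,\mu)\land B(\varrho,n,\mu)$.
\end{algorithm}

\begin{theorem}\label{thm:both}
Algorithm~\ref{algo:3} covers every $Q\in\E_d$.
\end{theorem}
\begin{proof}
Choose $\mu\in(\theta,1)$ and let $x=\infty$. The hypothesis~\eqref{eq:hyp} gives
$y_{\varrho-1}\geq\mu^{\varrho-1-i}y_i\geq0$ for $i<r$, so
$y_{\varrho-1}\geq\mu^\varrho\|y\|$. With~\eqref{eq:split} we get
\[
  y_\varrho-\mu y_{\varrho-1}
  =(1-\mu)y_{\varrho-1}+\varepsilon_\varrho-\varepsilon_{\varrho-1}
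  \geq\bigl((1-\mu)\mu^\varrho-2M\theta^{\varrho-1}\bigr)\|y\|.
\]
Fix $\varrho$ so large that the bracket is positive. By Lemma~\ref{lem:compact},
$\Psi(\varrho,n,\mu)$ holds for all large~$n$. So does $B(\varrho,n,\mu)$, if $f$
is nonnegative and has generic initial values.
\end{proof}

\begin{rem}
Decidability for this class of inputs is due to Ibrahim and
Salvy~\cite{IS1,IS2}. Theorem~\ref{thm:both} adds that hypotheses of the special
form~\eqref{eq:hyp} suffice.
\end{rem}

\section{Shares}

Let $\alpha_d$ and $\beta_d$ be the shares of Algorithms \ref{algo:1}
and~\ref{algo:2} in order $r=d+1$. By Lemma~\ref{lem:one}, $\alpha_d$ is the
probability that a uniformly distributed element of $\E_d$ has no positive root.

\subsection{Algorithm~\ref{algo:1} in a Fixed Order}

Define $d\times d$ matrices $H_d$ and $T_d$, with indices $1\leq j,k\leq d$, by
\[
  (H_d)_{jk}=\frac1{j+k},\qquad
  (T_d)_{jk}=\begin{cases}2/(k-j)&\text{if $k-j$ is odd,}\\0&\text{otherwise,}\end{cases}
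\]
and put $D_d=\det(T_d+H_d)$.

\begin{theorem}\label{thm:det}
For all $d\geq1$ we have $(\alpha_dv_d)^2=2^dD_d/d!$.
\end{theorem}
\begin{proof}
For polynomials with $m$ pairs of nonreal roots, the map from roots to
coefficients has Jacobian $2^m|\Delta|$, where $\Delta$ is the Vandermonde
determinant of the roots~\cite{AP}. Sinclair's extension~\cite{Si} of de Bruijn's
formula sums the resulting integrals over~$m$. For the polynomials in $\E_d$
whose real roots all lie in an interval $J\subseteq(-1,1)$, it says the
following. Put $a_j=\int_Jx^{j-1}dx$ and
\[
  A_{jk}=\int_J\int_Jx^{j-1}y^{k-1}\operatorname{sgn}(y-x)\,dx\,dy
  +4\int_{|z|<1,\ \operatorname{Im}z>0}\operatorname{Im}(\bar z^{j-1}z^{k-1})\,d^2z .
\]
Then the volume is the Pfaffian of $A$ if $d$ is even, and the Pfaffian of
$\bigl(\begin{smallmatrix}A&a\\-a^\top&0\end{smallmatrix}\bigr)$ if $d$ is odd.

In both cases the square of the volume equals
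$\det A+a^\top\operatorname{adj}(A)\,a=\det(A+aa^\top)$. Indeed, $A$ is
skew-symmetric, so the second summand vanishes for even~$d$ and the first for
odd~$d$. Now take $J=(-1,0)$ and write $\epsilon=(-1)^{j+k}$. Reading terms with
the factor $1-\epsilon$ as zero when $j=k$, we find
\[
  A_{jk}+a_ja_k
  =-\frac{\epsilon(k-j)}{jk(j+k)}+\frac{4(1-\epsilon)}{k^2-j^2}+\frac{\epsilon}{jk}
  =\frac2k\Bigl(\frac{1-\epsilon}{k-j}+\frac1{j+k}\Bigr).
\]
It remains to take the factor $2/k$ out of the $k$th column.
\end{proof}

\begin{example}
For $d=1,2,3,4$, the share $\alpha_d$ equals $\frac12$, $\frac{17}{24}$,
$\frac{449}{960}$ and $\frac{110401}{179200}$. The numerators leave little hope
for a product formula.
\end{example}

\subsection{Algorithm~\ref{algo:1} in Large Orders}

\begin{theorem}\label{thm:main}
As $d\to\infty$,
\[
  \alpha_d=c\,d^{-3/16}\Bigl(1+\frac{\Gamma(1/4)}{8\,\Gamma(3/4)}\,
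  \frac{(-1)^d}{\sqrt d}+O\Bigl(\frac{\log^3d}{d}\Bigr)\Bigr),
\]
where
\[
  c=\Bigl(2^{1/3}e^{3\zeta'(-1)}\,\frac{\Gamma(3/4)}{\Gamma(1/4)}\Bigr)^{1/4}\approx0.71356 .
\]
\end{theorem}

We will compare $T_d$ with the Cauchy matrix
\[
  C_d=\Bigl(\frac1{k-j+1/2}\Bigr)_{j,k=1}^d ,
\]
for which $\det(C_d\pm H_d)$ can be evaluated. Cauchy determinants have served as
models for Toeplitz plus Hankel determinants before, notably in the work of Basor
and Ehrhardt~\cite{BE}. The matrices $T_d$ and $C_d$ are not close to each other.
But for even~$d$, after a change in one corner entry of~$T_d$, the generating
functions of their inverses nearly agree on $[0,1]^2$, up to a factor that does
not affect determinants. The same change brings in $D_{d-1}$, so both parities
are treated together.

For a matrix~$M$, write $M[x,y]=\sum_{j,k}M_{jk}x^{j-1}y^{k-1}$. Let
$W_m(x)=\sum_ig_ig_{m-i}x^i$.

\begin{lemma}\label{lem:inverse}
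For $m\geq1$,
\begin{align}
  (C_m^{-1})_{jk}&=\frac{jg_jg_{m-j}\cdot(m+1-k)g_{k-1}g_{m+1-k}}{j-k+1/2},\label{eq:entries}\\
  C_m^{-1}[x,y]&=m\,\frac{W_{m-1}(x)W_m(y)-y\,W_m(x)W_{m-1}(y)}{1-xy}.\label{eq:cd}
\end{align}
In particular, $(C_m^{-1})_{mk}=mg_m\,g_{k-1}g_{m-k}$.
\end{lemma}
\begin{proof}
The first formula is~\eqref{eq:cinv} with $X_k=k+\frac14$ and $Y_j=j-\frac14$.
Its right side vanishes if $j$ or $k$ lies outside $\{1,\dots,m\}$. Put
$w_i=g_ig_{m-i}$ and $w_i'=g_ig_{m-1-i}$. For all integers~$i$,
\[
  (i+1)w_{i+1}=(i+\tfrac12)w'_i,\qquad (m-i)w_i=(m-i-\tfrac12)w'_i .
\]
So the coefficient of $x^iy^l$ in $(1-xy)C_m^{-1}[x,y]$ is
\[
  \frac{(i+\frac12)(m-l)\,w'_iw_l-i(m-l+\frac12)\,w_iw'_{l-1}}{i-l+1/2}.
\]
Subtracting $m(w'_iw_l-w_iw'_{l-1})$ leaves the numerator
$l(m-i-\frac12)w'_iw_l-(m-i)(l-\frac12)w_iw'_{l-1}$, which is zero by the same
two relations.
\end{proof}

For the rest of this subsection, $d=2n$ is even and $n\geq2$. Let $e$ be the last
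unit vector of~$\R^d$, and put $\gamma=1/(ng_n^2)$ and
$\tilde T=T_d+\gamma ee^\top$.

\begin{lemma}\label{lem:pair}
The matrix $\tilde T$ is invertible, and
\begin{equation}\label{eq:pair}
  \alpha_d^2\pm\alpha_{d-1}^2=g_n\det(I\pm\tilde T^{-1}H_d).
\end{equation}
The polynomial $L(x,y)=\tilde T^{-1}[x,y]$ equals
\begin{equation}\label{eq:L}
  n\,\frac{xW_{n-1}(x^2)W_n(y^2)-yW_n(x^2)W_{n-1}(y^2)}{1-xy}+nW_{n-1}(x^2)W_{n-1}(y^2).
\end{equation}
\end{lemma}
\begin{proof}
If the odd indices are listed first, $T_d$ becomes
$\bigl(\begin{smallmatrix}0&C_n\\-C_n^\top&0\end{smallmatrix}\bigr)$. Hence
$\det T_d=(\det C_n)^2$ and
\[
  T_d^{-1}[x,y]=x\,C_n^{-1}[x^2,y^2]-y\,C_n^{-1}[y^2,x^2].
\]
After inserting~\eqref{eq:cd} and cancelling $1+xy$, this is the first summand
of~\eqref{eq:L}. By the last statement of Lemma~\ref{lem:inverse},
$u=T_d^{-1}e$ is the coefficient vector of $-ng_nW_{n-1}(x^2)$. Since $T_d$ is
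skew-symmetric, we have $e^\top u=0$ and $e^\top T_d^{-1}=-u^\top$. It follows
that $\det\tilde T=\det T_d$ and $\tilde T^{-1}=T_d^{-1}+\gamma uu^\top$. This
proves~\eqref{eq:L}.

By Cramer's rule, $\det C_{m-1}/\det C_m=(C_m^{-1})_{mm}=mg_mg_{m-1}$.
With~\eqref{eq:fam}, this gives $v_d/\det C_n=\prod_{m=1}^n2/(2m-1)$, that is,
$v_d^2=2^d\det T_d/(d!\,g_n)$. Moreover, $v_{d-1}=ng_nv_d$. So
Theorem~\ref{thm:det} reads
\[
  \alpha_d^2=\frac{g_nD_d}{\det\tilde T},\qquad
  \alpha_{d-1}^2=\frac{g_n\gamma D_{d-1}}{\det\tilde T}.
\]
Finally, $D_d\pm\gamma D_{d-1}=\det(T_d+H_d\pm\gamma ee^\top)$. The matrix on the
right is $\tilde T+H_d$ for the upper sign and $-(\tilde T-H_d)^\top$ for the
lower sign. As $d$ is even, \eqref{eq:pair} follows.
\end{proof}

Next we compare $L$ with $K(x,y)=C_d^{-1}[x,y]$. Put
\[
  E(x,y)=\sqrt{\frac{1+y}{1+x}}\,L(x,y)-K(x,y),\qquad \omega(x)=1-x+\frac1d .
\]

\begin{lemma}\label{lem:close}
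Uniformly in $d$ and in $x,y\in[0,1)$,
\[
  K(x,y)=O\Bigl(\frac1{\sqrt{\omega(x)\omega(y)}}\Bigr),\qquad
  E(x,y)=O\Bigl(\frac1{d\sqrt{\omega(x)\omega(y)}}\Bigr).
\]
\end{lemma}
\begin{proof}
Write $\langle\cdot\rangle$ for the integral over $[0,1]$ with respect to
$dt/(\pi\sqrt{t(1-t)})$. The beta integral gives
$W_m(x)=\langle(1-t+tx)^m\rangle$. Therefore
\[
  W_m(x)=W_{m-1}(x)\bigl(1-(1-x)\tau_m(x)\bigr),\qquad
  \tau_m(x)=\frac{\langle t(1-t+tx)^{m-1}\rangle}{W_{m-1}(x)}\in[0,1].
\]
Put
\[
  a(x)=\sqrt d\,W_{d-1}(x),\quad \tau=\tau_d,\quad
  \tilde a(x)=\sqrt{n(1+x)}\,W_{n-1}(x^2),\quad
  \tilde\tau(x)=\tfrac{1+x}2\,\tau_n(x^2).
\]
Then \eqref{eq:cd} and~\eqref{eq:L} become
\begin{align*}
  K&=a(x)a(y)\,\frac{(1-y)\bigl(1-\tau(y)\bigr)+(1-x)\,y\,\tau(x)}{1-xy},\\
  K+E&=\tilde a(x)\tilde a(y)\,
  \frac{(1-y)\bigl(1-\frac{2x}{1+x}\tilde\tau(y)\bigr)+(1-x)\,y\,\frac2{1+x}\tilde\tau(x)}{1-xy}.
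\end{align*}
We claim that
\begin{equation}\label{eq:claims}
  a=O(\omega^{-1/2}),\quad (1-x)\tau(x)=O(1/d),\quad
  \tilde a=a\,(1+O(1/d)),\quad \tilde\tau=\tau+O(1/d).
\end{equation}
This implies the lemma. Indeed, $1-x$ and $1-y$ are at most $1-xy$, so the first
fraction is bounded. Also, $\frac{2x}{1+x}$ and $\frac2{1+x}$ are $1+O(1-x)$, so
the two numerators differ by $O(((1-x)+(1-y))/d)$, and the two fractions differ
by $O(1/d)$.

To prove~\eqref{eq:claims}, let $F_k(s)=\langle t^ke^{-st}\rangle$ for $k=0,1,2$
and $s\geq0$, and let $\phi=F_1/F_0=-F_0'/F_0$. By Watson's lemma,
$F_k(s)=\pi^{-1}\Gamma(k+\frac12)s^{-k-1/2}(1+O(1/s))$ as $s\to\infty$. Hence
$F_k(s)\asymp(1+s)^{-k-1/2}$, and with $\phi'=\phi^2-F_2/F_0$ we get
\begin{equation}\label{eq:phi}
  \phi(s),\quad s\phi'(s),\quad \tfrac12-s\phi(s)\quad\text{are all}\quad
  O\Bigl(\frac1{1+s}\Bigr).
\end{equation}
For $0\leq w\leq1$ and $m\geq2$, the standard inequality
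$0\leq e^{-kw}-(1-w)^k\leq kw^2e^{-kw}$ with $k=m-1$ gives
\[
  |(1-w)^{m-1}-e^{-mw}|\leq(mw^2+w)e^{-mw/2}=O(e^{-mw/4}/m).
\]
We take $w=t(1-x)$, integrate, and use $F_k(s/4)\asymp F_k(s)$. The result is
\[
  W_{m-1}(x)=F_0(m(1-x))\,(1+O(1/m)),\qquad \tau_m(x)=\phi(m(1-x))\,(1+O(1/m)).
\]
For $m=d$, this gives the first two claims.

Now put $s=d(1-x)$ and $\lambda_0=(1+x)/2$, so that $n(1-x^2)=\lambda_0s$ and
$1-\lambda_0=s/(2d)$. Up to factors $1+O(1/d)$, the numbers $a(x)$ and
$\tilde a(x)$ are the values of $\sqrt{d\lambda}\,F_0(\lambda s)$ at $\lambda=1$
and $\lambda=\lambda_0$. In the same sense, $\tau(x)$ and $\tilde\tau(x)$ are the
values of $\lambda\phi(\lambda s)$ at these points. By~\eqref{eq:phi}, the
logarithmic derivative of the first function and the derivative of the second are
$O(1/(1+s))$ for $\frac12\leq\lambda\leq1$. Since
$(1-\lambda_0)/(1+s)\leq1/(2d)$, the last two claims follow.
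\end{proof}

It remains to understand the model. Let $R^\pm=\det(I\pm C_d^{-1}H_d)$. From here
on, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt
norm.

\begin{lemma}\label{lem:model}
With $c$ as in Theorem~\ref{thm:main},
\[
  R^+=\sqrt{2\pi}\,c^2d^{1/8}(1+O(1/d)),\qquad
  \frac{R^-}{R^+}=\frac{\Gamma(1/4)}{4\,\Gamma(3/4)}\,d^{-1/2}(1+O(1/d)).
\]
Moreover, $\|(C_d-H_d)^{-1}\|=O(\sqrt{d\log d})$.
\end{lemma}
\begin{proof}
With $X_k=k+\frac14$ and $Y_j=j-\frac14$, we have
\[
  (C_d+H_d)_{jk}=\frac{2X_k}{X_k^2-Y_j^2},\qquad
  (C_d-H_d)_{jk}=\frac{2Y_j}{X_k^2-Y_j^2}.
\]
So \eqref{eq:cdet} gives
\[
  R^\pm=\prod_{j=1}^d\Bigl(1\pm\frac1{4j}\Bigr)
  \prod_{1\leq j<k\leq d}\Bigl(1-\frac1{4(j+k)^2}\Bigr).
\]
The formula for $R^-/R^+$ follows from Stirling's formula. For $R^+R^-$ we use
the Barnes function~$G$. It satisfies
$\prod_{j,k=1}^d(j+k+t)=G(2d+2+t)G(2+t)/G(d+2+t)^2$, and its asymptotic expansion
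gives $G(z+\frac12)G(z-\frac12)/G(z)^2=z^{1/4}(1+O(1/z))$. Thus
\[
  R^+R^-=\prod_{j,k=1}^d\frac{(j+k+\frac12)(j+k-\frac12)}{(j+k)^2}
  =2^{1/4}G(\tfrac32)G(\tfrac52)\,d^{-1/4}(1+O(1/d)).
\]
Since $G(\frac12)=2^{1/24}e^{3\zeta'(-1)/2}\pi^{-1/4}$, the constant here is
$\frac\pi2\,2^{1/3}e^{3\zeta'(-1)}$. Division by $R^-/R^+$ yields
$(R^+)^2=2\pi c^4d^{1/4}(1+O(1/d))$.

For the inverse, \eqref{eq:cinv} gives
\[
  \bigl((C_d-H_d)^{-1}\bigr)_{jk}=(C_d^{-1})_{jk}\,\frac{2j+\frac12}{j+k}
  \prod_{l=1}^d\frac{(j+l)(k+l)}{(j+l+\frac12)(k+l-\frac12)}.
\]
The product is $\asymp\sqrt{j/k}$. By~\eqref{eq:entries} and
$g_i\asymp(i+1)^{-1/2}$, the square of this entry is at most a constant times
\[
  \frac{j^2}{k^2}\cdot\frac{d+1-k}{d+1-j}\cdot\frac1{(1+|j-k|)^2}.
\]
For $k\leq j/2$, this is at most $4d/(k^2(d+1-j))$. For $k>j/2$, it is at most
$4/(1+|j-k|)$, because the middle factor is at most $1+|j-k|$. Summed over $j$
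and~$k$, both bounds give $O(d\log d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $U\colon\R^d\to L^2([0,1],x\,dx)$ by $Uz=\sum_jz_jx^{j-1}$. Then
$U^*U=H_d$, and $\|U\|^2\leq\pi$ by Hilbert's inequality. For a matrix~$M$, the
operator $UMU^*$ has the integral kernel $M[x,y]$, and
$\det(I\pm UMU^*)=\det(I\pm MH_d)$. We identify $K$, $L$ and~$E$ with the
operators of finite rank that have these kernels. Since $K+E$ is similar to~$L$,
equation~\eqref{eq:pair} becomes
\[
  \alpha_d^2\pm\alpha_{d-1}^2=g_nR^\pm\det(I+Z_\pm),\qquad
  Z_\pm=\pm(I\pm K)^{-1}E .
\]

We need bounds on $\kappa_\pm=\max(1,\|(I\pm K)^{-1}\|)$. The matrix
$C_d+C_d^\top$ has entries $1/(\frac14-(j-k)^2)$. It is diagonally dominant,
because $2\sum_{m\geq1}1/(m^2-\frac14)=4$, and so it is positive semidefinite.
The same then holds for $C_d^{-1}+(C_d^{-1})^\top$ and for $K+K^*$. Thus
$\kappa_+=1$. Furthermore, $(I-K)^{-1}=I+U(C_d-H_d)^{-1}U^*$, so
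$\kappa_-=O(\sqrt{d\log d})$ by Lemma~\ref{lem:model}.

Since $\int_0^1dx/\omega(x)=\log(d+1)$, Lemma~\ref{lem:close} gives
\[
  \|K\|_2=O(\log d),\qquad \|E\|_2=O\Bigl(\frac{\log d}d\Bigr),\qquad
  \tr E=\int_0^1E(x,x)\,x\,dx=O\Bigl(\frac{\log d}d\Bigr).
\]
Hence $\|Z_\pm\|_2\leq\kappa_\pm\|E\|_2\to0$. From
$Z_\pm=\pm E-(I\pm K)^{-1}KE$ we also get
\[
  |\tr Z_\pm|\leq|\tr E|+\kappa_\pm\|K\|_2\|E\|_2=O(\kappa_\pm d^{-1}\log^2d).
\]
Whenever $\|Z\|_2\leq\frac12$, we have $|\log\det(I+Z)-\tr Z|\leq\|Z\|_2^2$.
Therefore $\det(I+Z_\pm)=1+O(\kappa_\pm d^{-1}\log^2d)$. Because
$\kappa_-R^-=O(R^+\sqrt{\log d})$, it follows that
\[
  \alpha_d^2\pm\alpha_{d-1}^2=g_n\bigl(R^\pm+O(R^+d^{-1}\log^3d)\bigr).
\]
Adding and subtracting these two equations, we obtain for $m\in\{d-1,d\}$
\[
  \alpha_m^2=\frac{g_nR^+}2\Bigl(1+(-1)^m\frac{R^-}{R^+}+O(d^{-1}\log^3d)\Bigr).
\]
Now insert $g_n/2=(2\pi d)^{-1/2}(1+O(1/d))$ and Lemma~\ref{lem:model}, and take
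square roots. Replacing $d$ by $m$ affects only the error term.
\end{proof}

\subsection{Algorithm~\ref{algo:2}}

We find the volume of $S$ by following the simplex $S_\mu$ as $\mu$ moves from
$0$ to~$1$. Let $h_k$ be the complete homogeneous symmetric polynomial of
degree~$k$.

\begin{theorem}\label{thm:two}
For all $d\geq1$,
\[
  \beta_dv_d=\frac1{d!}\Bigl(1+\sum_{m=1}^d\int_0^1\mu^{m(m+1)/2-1}\,
  h_{d-m}(1,1,1-\mu,1-\mu^2,\dots,1-\mu^{m-1})\,d\mu\Bigr).
\]
As $d\to\infty$,
\[
  \beta_dv_d=\frac{\log d+O(1)}{(d-1)!},\qquad\text{and so}\qquad
  \beta_d\asymp\frac{d\log d}{\sqrt{(2\pi)^d\,d!}} .
\]
\end{theorem}
\begin{proof}
We first show that $\beta_dv_d$ is the volume of~$S$. If $Q\in S_\mu$ with
$0\leq\mu\leq1$ and $|z|>1$, then $|z-\mu|>1-\mu$ and
$|z^d-\sum_{m\leq d}b_mz^{d-m}|>b_{d+1}$. So $\chi(z)\neq0$
by~\eqref{eq:horner}. Polynomials with a root on the unit circle form a null set,
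and hence so does $S\setminus\E_d$.

The pairs $(\mu,Q)$ with $0\leq\mu\leq1$ and $Q\in S_\mu$ are parametrized by
$(\mu,b_1,\dots,b_d)$. Write $b_m'$ for the derivative of $b_m$ with respect
to~$\mu$ at fixed~$Q$. Horner's scheme gives, for $m\leq d$ and $t>0$,
\begin{align}
  b_m(t)&=b_m(\mu)-(t-\mu)\,t^{m-1}\Bigl(1-\sum_{i=1}^{m-1}b_i(\mu)t^{-i}\Bigr),\label{eq:move}\\
  b_{d+1}(t)&=b_{d+1}(\mu)+(t-\mu)\sum_{i=0}^{d-1}s_i(\mu)t^{d-1-i}.\label{eq:last}
\end{align}
In particular, $-b_m'=\mu^{m-1}-\sum_{i<m}\mu^{m-1-i}b_i$ for $m\leq d$, and
$b_{d+1}'>0$ for $\mu>0$, because $s_i\geq0$ on~$S_\mu$.

Call a pair \emph{degenerate} if some $b_m$ vanishes and, in addition,
$\mu\in\{0,1\}$ or $b_m'=0$ or a second $b_l$ vanishes. The degenerate pairs form
a semialgebraic set of dimension less than~$d$. So almost every $Q\in S$ occurs
in no degenerate pair. For such~$Q$, the set $J(Q)=\{\mu\in[0,1]:Q\in S_\mu\}$
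contains at least a one-sided neighborhood of each of its points. The $b_m$ are
nonzero polynomials in~$\mu$, so they are all positive at some $\mu\in(0,1)$.
By Lemma~\ref{lem:two}, the covered set differs from $S$ by a null set, and every
$Q\in\E_d\setminus S$ is missed.

Next, $J(Q)$ is an interval for every $Q\in S$. Indeed, let $\mu\in J(Q)$ and
$t>\mu$. Then $b_{d+1}(t)>0$ by~\eqref{eq:last}. If $b_m(t)<0$ for some
$m\leq d$, then the large bracket in~\eqref{eq:move} is positive. It is also
nondecreasing in~$t$, so $b_m$ stays negative beyond~$t$.

To $Q\in S\setminus S_1$ we assign $\mu=\max J(Q)$. For almost every such~$Q$, we
have $0<\mu<1$, exactly one $b_m$ vanishes at~$\mu$, and $b_m'<0$, which forces
$m\leq d$. Conversely, every pair $(\mu,Q)$ with these properties has
$\mu=\max J(Q)$, since $J(Q)$ is an interval. Up to a null set,
$S\setminus S_1$ is thus the disjoint union of $d$ pieces, and the $m$th piece is
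parametrized injectively by $\mu$ and the $b_i$ with $i\leq d$, $i\neq m$.

Regard $Q$ as a function of $\mu$ and $b=(b_1,\dots,b_d)$. Then
$\partial Q/\partial\mu=-(\partial Q/\partial b)\,b'$ and
$\det(\partial Q/\partial b)=\pm1$. So the Jacobian of the parametrization of the
$m$th piece is~$|b_m'|$, and
\[
  \beta_dv_d=\frac1{d!}+\sum_{m=1}^dV_m,\qquad
  V_m=\int_0^1\!\int\Bigl(\mu^{m-1}-\sum_{i<m}\mu^{m-1-i}b_i\Bigr)_{\!+}db\,d\mu .
\]
Here $t_+=\max(t,0)$, and the inner integral runs over the simplex of $d-1$
nonnegative variables $b_i$ with sum at most~$1$.

To evaluate $V_m$, substitute $b_i=\mu^it_i$ for $1\leq i<m$, put
$t_0=1-t_1-\cdots-t_{m-1}$, and integrate out $b_{m+1},\dots,b_d$. The inner
integral becomes
\[
  \frac{\mu^{m(m+1)/2-1}}{(d-m)!}\int_{t_0,\dots,t_{m-1}\geq0}
  t_0\Bigl(t_0+\sum_{i=1}^{m-1}(1-\mu^i)t_i\Bigr)^{d-m}dt_1\cdots dt_{m-1}.
\]
For $k_0+\cdots+k_{m-1}=d-m$, Dirichlet's integral gives
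$\int t_0\prod_it_i^{k_i}\,dt=(k_0+1)\prod_ik_i!/d!$. The exact formula now
follows from the multinomial theorem.

Finally, the simplex in the definition of $V_m$ has volume $1/(d-1)!$, and each
$b_i$ has mean $1/d$ on it. Jensen's inequality and
$(t-\delta)_+\geq t-\sqrt{t\delta}$ give
\[
  \frac1m\geq(d-1)!\,V_m\geq\int_0^1\Bigl(\mu^{m-1}-\frac md\Bigr)_{\!+}d\mu
  \geq\frac1m-\frac2{\sqrt{md}} .
\]
Summation over $m$ yields $(d-1)!\,\beta_dv_d=\log d+O(1)$. The last claim follows
from $v_d\asymp\sqrt{(2\pi)^d/d!}$.
\end{proof}

\begin{example}
For $d=1,2,3,4$, the share $\beta_d$ equals $1$, $\frac5{12}$, $\frac{59}{384}$
and $\frac{5627}{143360}$. For $Q=x^2+ux+v$, the region found in~\cite{KP} is
$|u|<1$, $|u|-1<v<(u+1)^2/4$. Its area is $\frac53=\beta_2v_2$, as it should be.
The part of it where $Q$ has a positive root has area $1+\frac1{48}$. Adding
$\alpha_2v_2=\frac{17}6$ and dividing by $v_2=4$ gives $\frac{185}{192}$, the
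exact value behind the 96.35\%.
\end{example}

The following table lists the first shares in percent. The second row of values
is the approximation from Theorem~\ref{thm:main}, without the error term.
\begin{center}
\begin{tabular}{l|rrrrr}
  order $r$ & 2 & 3 & 4 & 5 & 6\\\hline
  Algorithm~\ref{algo:1} & 50 & 70.8 & 46.8 & 61.6 & 44.6\\
  \quad approximation & 45.0 & 79.0 & 45.7 & 65.2 & 44.0\\
  Algorithm~\ref{algo:2} & 100 & 41.7 & 15.4 & 3.9 & 0.95\\
  Algorithm~\ref{algo:3} & 100 & 100 & 100 & 100 & 100
\end{tabular}
\end{center}
Running Algorithms \ref{algo:1} and~\ref{algo:2} side by side achieves a share
between $\alpha_d$ and $\alpha_d+\beta_d$. This is below 46\% in order six, and it
has the same asymptotic expansion as $\alpha_d$ in Theorem~\ref{thm:main}.

\end{document}
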